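\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Algorithm}{{\bf Algorithm}}

\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[CUR-type decomposition of sparse tensors]{CUR-type decomposition of sparse tensors with an error bound independent of the order}
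\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A CUR-type Tucker decomposition uses fibers of a tensor as its factors. For general tensors of order $d$, the resulting squared error can exceed the optimal one by a factor proportional to $d$. We show that for sparse tensors the order can be replaced by the logarithm of the number of nonzero entries. If a real tensor has $M$ nonzero entries, a deterministic polynomial-time algorithm selects at most $r$ fibers in every mode such that the squared Frobenius error is within a factor $O(r\log(2M))$ of the best one for multilinear rank $(r,\ldots,r)$. The factor depends neither on the order nor on the mode sizes. With $2r$ fibers it becomes $O(\log(2M))$. For sufficiently large $M$ and order, the first bound is optimal up to a factor $O(\log(r+1))$, and the second up to an absolute constant. The result extends to dense tensors, with the best $M$-term approximation error added to the bound. It also covers hybrid decompositions, where each mode treated by the SVD adds one to the factor.
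\end{abstract}

\maketitle

\section{Introduction}

Let $\calA\in\R^{n_1\times\cdots\times n_d}$, and let
\begin{equation}\label{def:delta}
\delta=\min\big\{\|\calA-\calB\|_F \ : \ \calB \text{ has multilinear rank at most } (r_1,\ldots,r_d)\big\}.
\end{equation}
The truncated higher order SVD (HOSVD)~\cite{DDV00} gives a Tucker approximation of $\calA$ with squared error at most $d\delta^2$. Its factors consist of singular vectors, which are typically dense even if $\calA$ is sparse. CUR-type decompositions avoid this by taking fibers of $\calA$ as the columns of the factors. The hybrid decomposition of Begovi\'c Kova\v{c}~\cite{BK20} combines the two choices,
\begin{equation}\label{def:hybrid}
\hat{\calA}=\calS\times_1C_1\cdots\times_tC_t\times_{t+1}U_{t+1}\cdots\times_dU_d.
\end{equation}
Here the columns of $C_j$ are mode-$j$ fibers of $\calA$, and the matrices $U_j$ are unconstrained. For $t=d$ all factors consist of fibers.

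Additive error bounds for fiber-based Tucker approximations are given in~\cite{DM07}. Selection by pivoted QR and related rules is analyzed in~\cite{Saibaba16,BK20,CWX22}, perturbation bounds are derived in~\cite{CHHN21}, and decompositions designed for sparse tensors are studied in~\cite{MSK20}. In~\cite{SWZ19} relative error $1+\varepsilon$ is obtained by oversampling, for tensors of fixed order. The work closest to ours is that of Cortinovis and Kressner~\cite{CK20}. They select $r_j$ fibers in mode $j$ by derandomized volume sampling. Applied to~\eqref{def:hybrid}, their argument gives
\begin{equation}\label{eq:known}
\|\calA-\hat{\calA}\|_F^2\leq(r_1+\cdots+r_t+d)\,\delta^2.
\end{equation}

\textbf{Motivation and main result:}
The hybrid decomposition was proposed because the error of a CUR-type decomposition grows with the number of preserved modes. For general tensors this growth cannot be avoided. However, the examples that force it are dense, whereas sparsity is one of the main reasons to use fibers. Does a sparse tensor of high order also have to pay for every preserved mode?

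With the algorithm of~\cite{BK20} it does. On a tensor with only $d+1$ nonzero entries, taken from Fahrbach and Ghadiri~\cite{FG25}, that algorithm has squared error at least $(d-1)\delta^2/4$ for every $t$. We show that this loss comes from the selection rule and is not inherent in the format. If $\calA$ has $M$ nonzero entries and all $r_j$ equal $r$, our algorithm keeps at most $r$ fibers in each of the $d$ modes and achieves
\begin{equation}\label{eq:intro}
\|\calA-\hat{\calA}\|_F^2\leq280\,(r+1)\log_2(2M)\,\delta^2.
\end{equation}
No incoherence, spectral gap or randomness is assumed. If $M$ is polynomial in $d$, the dependence on the order drops from $d$ in~\eqref{eq:known} to $\log d$. The logarithm is necessary, whatever the choice of fibers. The constant in~\eqref{eq:intro} is large, so the gain over~\eqref{eq:known} concerns tensors of very high order.

Exact sparsity is not needed. Our main theorem holds for every tensor, with an additional term given by the best $M$-term approximation error in the preserved modes. It therefore applies to tensors of expansion coefficients of functions of many variables. For these it can give bounds that are uniform in the number of variables.

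The reason behind~\eqref{eq:intro} is a structural fact. After a suitable set of fibers is discarded at a small cost, the \emph{sum} over all modes of the squared SVD errors of the remaining fibers is $O(\delta^2\log(2M))$. The algorithm finds such a set without knowing the best approximation.

Section~\ref{sec:prelim} fixes the notation and lists the results that we quote. The algorithm and its analysis are in Section~\ref{sec:algorithm}. Section~\ref{sec:examples} contains the examples and lower bounds. Relative error $1+\varepsilon$ is treated in Section~\ref{sec:oversampled}.

\section{Preliminaries and notation}\label{sec:prelim}

We follow the notation of~\cite{KB09}. Thus $A_{(j)}$ is the mode-$j$ unfolding of $\calA$, and $\calA\times_jW$ is the tensor whose mode-$j$ unfolding is $WA_{(j)}$. All tensors are real, and $[n]=\{1,\ldots,n\}$. Commuting orthogonal projections $\Pi_1,\ldots,\Pi_k$ on a space of tensors satisfy
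\begin{equation}\label{eq:union}
\|\calX-\Pi_1\cdots\Pi_k\calX\|_F^2\leq\sum_{j=1}^k\|\calX-\Pi_j\calX\|_F^2,
\end{equation}
as is seen in a common eigenbasis. Projections that act in different modes commute.

Fix the number $1\leq t\leq d$ of preserved modes. The elements of $\Omega=[n_1]\times\cdots\times[n_t]$ are called \emph{positions}. For $y\in\Omega$ we denote by $\calA(y)$ the subtensor obtained by fixing the first $t$ indices, and by $|\calA(y)|$ its Frobenius norm. If $t=d$, then $\calA(y)$ is a single entry. For $S\subseteq\Omega$, the tensor $\calA_S$ agrees with $\calA$ at the positions in $S$ and is zero elsewhere. The \emph{best $M$-term error} is
\begin{equation}\label{def:beta}
\beta_M=\min_{|T|\leq M}\|\calA-\calA_T\|_F.
\end{equation}
It vanishes if $\calA$ has at most $M$ nonzero entries.

The \emph{distance} $\dist(y,z)$ is the number of coordinates in which $y$ and $z$ differ. A \emph{line} in direction $j\leq t$ consists of $n_j$ positions that agree in all coordinates except the $j$th. Lines in different directions are regarded as distinct, so every position lies on exactly $t$ lines. The entries of $\calA$ on a line $x$ in direction $j$ form a matrix $A_x$ with $n_j$ rows, whose columns are mode-$j$ fibers. For $t=d$ this is a single fiber.

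Let $\Lambda$ be the set of lines with $A_x\neq0$. For a set $F\subseteq\Lambda$ of discarded lines, $X_j(F)$ is the matrix made of the blocks $A_x$, where $x\in\Lambda\setminus F$ has direction $j$. It is a column submatrix of $A_{(j)}$.

\subsection{Column selection and submodular functions}

For a matrix $X$ with singular values $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, padded with zeros, set
\begin{equation}\label{def:theta}
\rho_k(X)=\sum_{i>k}\sigma_i^2(X), \qquad \theta_s(X)=\min_{0\leq k\leq s}\frac{\rho_k(X)}{s+1-k}.
\end{equation}
Neither quantity increases when columns are deleted. Guruswami and Sinop~\cite{GS12} proved that, for $k\leq s$, one can select deterministically and in polynomial time a matrix $C$ of at most $s$ columns of $X$ with $\|X-CC^+X\|_F^2\leq\frac{s+1}{s+1-k}\rho_k(X)$. For the best $k$ this reads
\begin{equation}\label{eq:GS}
\|X-CC^+X\|_F^2\leq(s+1)\,\theta_s(X).
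\end{equation}

A function $c$ on the subsets of $\Lambda$ is \emph{submodular} if
$$c(F\cup F')+c(F\cap F')\leq c(F)+c(F') \quad \text{for all } F,F'\subseteq\Lambda.$$
For $p\in\R^\Lambda$ we write $p(F)=\sum_{x\in F}p_x$. Suppose that $c$ is submodular, $c(\emptyset)=0$, and $p(F)\leq c(F)$ for all $F$. Let $w\in\R^\Lambda$ be nonnegative and nonzero. Then a solution of the line search problem
\begin{equation}\label{eq:linesearch}
\min_{F:\ w(F)>0}\ \frac{c(F)-p(F)}{w(F)}
\end{equation}
can be found with a number of arithmetic operations and evaluations of $c$ that is polynomial in $|\Lambda|$, see~\cite{Nagano07}.

All statements on running time refer to real arithmetic, with the SVD regarded as an exact operation of polynomial cost.

\section{Filtered hybrid algorithm}\label{sec:algorithm}

Let $s_j\geq r_j$ be the number of fibers allowed in mode $j\leq t$, and set
\begin{equation}\label{def:kappa}
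\kappa=\max_{j\leq t}\frac{s_j+1}{s_j+1-r_j}, \qquad g_j=\frac{s_j+1-r_j}{2}.
\end{equation}
If $s_j=r_j=r$, then $\kappa=r+1$. If $s_j=2r_j$, then $\kappa<2$.

When the modes are treated independently, one badly approximated entry can spoil the selection in every mode. We therefore first discard a set of lines and then select from the remaining fibers. Let $k_F(y)$ be the number of lines of $F$ through $y$. We define the cost of discarding $F$ by
\begin{equation}\label{def:cost}
c(F)=\sum_{y:\ k_F(y)\geq1}\big(1+t-k_F(y)\big)\,|\calA(y)|^2.
\end{equation}
A position on a discarded line is paid for once, and once more for every remaining line that still contains it. The function with value $0$ at $k=0$ and value $1+t-k$ at $k\geq1$ has the nonincreasing increments $t,-1,\ldots,-1$. Hence $c$ is submodular.

The lines to be discarded are found with the help of scores. Suppose that $X=X_j(D)$ has $\theta=\theta_{s_j}(X)>0$, and let $u_1,\ldots,u_{n_j}$ be its left singular vectors. Set
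\begin{equation}\label{def:scores}
Y=\sum_{i=1}^{n_j}\frac{u_iu_i^T}{\max\{\sigma_i(X),\sqrt{\theta}\}}, \qquad w_x=\frac{\|YA_x\|_F^2}{g_j}
\end{equation}
for the lines $x\in\Lambda\setminus D$ in direction $j$, and $w_x=0$ for all other lines. Algorithm~\ref{alg:filter} charges the lines in proportion to their scores. A set is discarded when its charge reaches its cost.

\begin{Algorithm}\label{alg:filter}
\hrule\vspace{1ex}
\emph{Filtered hybrid algorithm}
\vspace{0.5ex}\hrule\vspace{0.5ex}
\begin{algorithmic}
\State $D=\emptyset$, \ $p=0\in\R^\Lambda$, \ $\tau_1=\cdots=\tau_t=0$
\For{$j=1,\ldots,t$}
\While{$\tau_j<g_j\,\theta_{s_j}(X_j(D))$}
\State Compute $\theta=\theta_{s_j}(X_j(D))$ and the scores $w$ from~\eqref{def:scores}.
\State Find a minimizer $F_0$ and the minimum $\Delta_0$ in~\eqref{eq:linesearch}.
\State $\Delta=\min\{\Delta_0,\ g_j\theta-\tau_j\}$, \ $p=p+\Delta w$, \ $\tau_j=\tau_j+\Delta$
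\State If $\Delta=\Delta_0$, set $D=D\cup F_0$.
\EndWhile
\EndFor
\State For $j\leq t$, select at most $s_j$ columns $C_j$ of $X_j(D)$ as in~\eqref{eq:GS}.
\State For $j>t$, let $U_j$ consist of $r_j$ dominant left singular vectors of $A_{(j)}$.
\State $\calS=\calA\times_1C_1^+\cdots\times_tC_t^+\times_{t+1}U_{t+1}^T\cdots\times_dU_d^T$
\State Define $\hat{\calA}$ by~\eqref{def:hybrid}.
\end{algorithmic}
\hrule
\end{Algorithm}

The columns of $C_j$ are unmodified fibers of $\calA$. The core may have exponentially many entries. It need not be formed, because its defining formula expresses it as a sum of one rank-one term for each nonzero entry of $\calA$.

The charging scheme is of the primal-dual type used for covering problems with submodular costs~\cite{IN09}. The scores are a variant of ridge leverage scores~\cite{CMM17}. Removing outliers by spectral scores, and charging the removed data to the outliers, is an idea from robust statistics~\cite{DKK16}.

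\subsection{Error analysis}

The next theorem is our main result. Note that $M$ is not an input of the algorithm.

\begin{Theorem}\label{tm:main}
Let $\calA\in\R^{n_1\times\cdots\times n_d}$, and let $\delta$, $\beta_M$ and $\kappa$ be as in~\eqref{def:delta}, \eqref{def:beta} and~\eqref{def:kappa}. For every integer $M\geq1$, the output of Algorithm~\ref{alg:filter} satisfies
\begin{equation}\label{eq:main}
\|\calA-\hat{\calA}\|_F^2\leq280\,\kappa\log_2(2M)\,\big(\delta^2+\beta_M^2\big)+(d-t)\,\delta^2.
\end{equation}
The factors $C_j$ and $U_j$ are computed in time polynomial in $d$, the mode sizes, and the number of nonzero entries of $\calA$.
\end{Theorem}

Relation~\eqref{eq:intro} is the case $t=d$, $s_j=r_j=r$, $\beta_M=0$. The proof rests on two propositions about the function
$$\Phi(F)=c(F)+\sum_{j=1}^t\rho_{r_j}(X_j(F)), \qquad F\subseteq\Lambda.$$
The first one bounds the error by the minimum of $\Phi$, and the second one bounds this minimum. We write $\Pi_j\calX=\calX\times_jC_jC_j^+$ and $\Pi=\Pi_1\cdots\Pi_t$.

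\begin{Proposition}\label{prop:algorithm}
Algorithm~\ref{alg:filter} passes through its inner loop at most $|\Lambda|+t$ times in total, and
$$\|\calA-\Pi\calA\|_F^2\leq(2+\sqrt2)^2\,\kappa\,\Phi(F) \quad \text{for every } F\subseteq\Lambda.$$
\end{Proposition}

\begin{proof}
A pass with $\Delta=\Delta_0$ enlarges $D$, since $w(F_0)>0$ and $w$ vanishes on $D$. A pass with $\Delta<\Delta_0$ ends the inner loop. This proves the first claim.

Throughout the algorithm we have
\begin{equation}\label{eq:invariant}
p(F)\leq c(F) \ \text{ for all } F\subseteq\Lambda, \qquad p(D)=c(D).
\end{equation}
The inequalities are preserved because $0\leq\Delta\leq\Delta_0$. The update of $p$ does not change $p(D)$. If $\Delta=\Delta_0$, then $p(F_0)=c(F_0)$ after the update, and submodularity gives
$$p(D\cup F_0)+p(D\cap F_0)=c(D)+c(F_0)\geq c(D\cup F_0)+c(D\cap F_0).$$
Together with the inequalities in~\eqref{eq:invariant}, this forces $p(D\cup F_0)=c(D\cup F_0)$.

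Now fix $F\subseteq\Lambda$ and put $\tau_j^*=\rho_{r_j}(X_j(F))$. Consider a pass in direction $j$, with $X=X_j(D)$. By~\eqref{def:theta},
$$\sum_i\min\{\sigma_i^2(X),\theta\}=\min_{k\geq0}\big(k\theta+\rho_k(X)\big)=(s_j+1)\theta.$$
Hence $\|YX\|_F^2=s_j+1$, and
\begin{equation}\label{eq:total}
w(\Lambda)=\frac{s_j+1}{g_j}\leq2\kappa.
\end{equation}
The matrix $X'=X_j(D\cup F)$ is a column submatrix of both $X$ and $X_j(F)$. Since $\|YX\|_2\leq1$ and $\|Y\|_2^2\leq1/\theta$, we have $\sigma_i^2(YX')\leq\min\{1,\sigma_i^2(X')/\theta\}$. Therefore $\|YX'\|_F^2\leq r_j+\tau_j^*/\theta$, and
$$w(F)=\frac{\|YX\|_F^2-\|YX'\|_F^2}{g_j}\geq2-\frac{\tau_j^*}{g_j\theta}.$$
At the end of the pass $\tau_j\leq g_j\theta$. So every pass that ends with $\tau_j>\tau_j^*$ has $w(F)\geq1$, and it increases $p(F)$ by at least $\Delta$. The passes in direction $j$ thus increase $p(F)$ by at least $\tau_j-\tau_j^*$ in total. From here on $D$, $p$ and $\tau_j$ denote the final values. Using~\eqref{eq:invariant} and~\eqref{eq:total} we obtain
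\begin{equation}\label{eq:budget}
\sum_{j=1}^t\tau_j\leq\Phi(F), \qquad c(D)\leq p(\Lambda)\leq2\kappa\sum_{j=1}^t\tau_j\leq2\kappa\Phi(F).
\end{equation}

The stopping condition $g_j\theta_{s_j}(X_j(D))\leq\tau_j$ stays valid when $D$ grows. Hence~\eqref{eq:GS} gives
\begin{equation}\label{eq:modes}
\sum_{j=1}^t\|(I-C_jC_j^+)X_j(D)\|_F^2\leq2\kappa\sum_{j=1}^t\tau_j\leq2\kappa\Phi(F).
\end{equation}

Let $\calR$ be the restriction of $\calA$ to the positions that lie on some line of $D$. Let $\calR_j$ be the restriction of $\calR$ to the lines in direction $j$ that are not in $D$. Then
$$c(D)=\|\calR\|_F^2+\sum_{j=1}^t\|\calR_j\|_F^2.$$
Up to zero columns, the mode-$j$ unfolding of $\calA-\calR+\calR_j$ is $X_j(D)$. We apply~\eqref{eq:union} to $\calA-\calR$, and then use the triangle inequality, \eqref{eq:modes} and~\eqref{eq:budget}:
\begin{align*}
\|\calA-\Pi\calA\|_F & \leq\|\calR\|_F+\Big(\sum_{j=1}^t\|(I-\Pi_j)(\calA-\calR)\|_F^2\Big)^{1/2} \\
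& \leq\|\calR\|_F+\Big(\sum_{j=1}^t\|\calR_j\|_F^2\Big)^{1/2}+\sqrt{2\kappa\Phi(F)} \\
& \leq\sqrt{2c(D)}+\sqrt{2\kappa\Phi(F)}\leq(2+\sqrt2)\sqrt{\kappa\Phi(F)}. \qedhere
\end{align*}
\end{proof}

Since $\Phi(\emptyset)\leq t\delta^2$, the first term in~\eqref{eq:main} can always be replaced by $12\kappa t\delta^2$. The next proposition gives a better choice of $F$. For the rest of the paper,
$$L=\log_2(2M).$$

\begin{Proposition}\label{prop:structure}
For every tensor $\calA$ and every integer $M\geq1$ there is a set $F\subseteq\Lambda$ such that
$$c(F)\leq12L\,(\delta^2+\beta_M^2) \qquad \text{and} \qquad \sum_{j=1}^t\rho_{r_j}(X_j(F))\leq12L\,\delta^2.$$
\end{Proposition}

We need two lemmas. The first one is combinatorial. It is based on the principle behind the edge-isoperimetric inequality for the cube~\cite{Harper64}: a set that branches in many directions is exponentially large.

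\begin{Lemma}\label{lm:closure}
Let $S\subseteq\Omega$, $|S|\leq M$. There is a set $\bar{S}\supseteq S$, and a choice of one point of $x\cap\bar{S}$, called the root, on every line $x$ that meets $\bar{S}$, with the following properties.
\begin{itemize}
\item[(i)] Every position in $\bar{S}$ is within distance $L$ of a position in $S$.
\item[(ii)] Every $z\in\Omega$ lies on at most $2L$ lines that meet $\bar{S}$ and whose root is not $z$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $W\subseteq\Omega$ and $z\in\Omega$, let $\deg_W(z)$ be the number of lines through $z$ that meet $W\setminus\{z\}$. We first show that for every $y\in W$ there is $z\in W$ with
\begin{equation}\label{eq:lowdegree}
\dist(y,z)\leq\log_2|W| \qquad \text{and} \qquad \deg_W(z)\leq\log_2|W|.
\end{equation}
We claim that $|W|\geq2^k$ if all $z\in W$ with $\dist(y,z)<k$ have $\deg_W(z)\geq k$. This is clear for $k=0$. For $k\geq1$, some $y'\in W$ differs from $y$ only in one coordinate, say the $j$th. The sets $\{z\in W:z_j=y_j\}$ and $\{z\in W:z_j=y_j'\}$ are disjoint. Passing to one of them lowers the degrees of its points by at most one. So, with centers $y$ and $y'$, they satisfy the assumption for $k-1$, and the claim follows by induction. For $k=\lfloor\log_2|W|\rfloor+1$ the conclusion of the claim fails, which proves~\eqref{eq:lowdegree}.

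Next, let $N(W)$ be the sum of $|x\cap W|-1$ over all lines $x$ that meet $W$. Adding a new point $z$ to $W$ increases $N(W)$ by $\deg_W(z)$. By~\eqref{eq:lowdegree} we can empty $W$ by repeatedly removing a point whose current degree is at most $\log_2|W|$. Hence
\begin{equation}\label{eq:edges}
N(W)\leq|W|\log_2|W|.
\end{equation}

Start with $W=S$. As long as some $z\notin W$ has $\deg_W(z)>2L$, add it to $W$. After $M$ additions we would have $N(W)>2ML$ and $|W|\leq2M$, contrary to~\eqref{eq:edges}. So the process stops at a set $\bar{S}$ with $|\bar{S}|<2M$. Every added point has degree larger than $2L$ in $\bar{S}$. Thus, for $W=\bar{S}$, the point $z$ in~\eqref{eq:lowdegree} belongs to $S$. This proves (i).

Finally, empty $\bar{S}$ by repeatedly removing a point of current degree at most $L$. Let the root of a line be its last removed point. A point of $\bar{S}$ then fails to be the root on at most $L$ of its lines. For $z\notin\bar{S}$, property (ii) is the stopping condition.
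\end{proof}

Let $\calB$ be a best approximation in~\eqref{def:delta}, let $P_j$ be the orthogonal projection onto the column space of $B_{(j)}$, and let $Q_j=I-P_j$. We define the \emph{level} of a position by
$$K(y)=\sum_{j=1}^tq_j(y), \qquad q_j(y)=\|Q_je_{y_j}\|_2^2\in[0,1].$$
Note that
\begin{equation}\label{eq:lipschitz}
|K(y)-K(z)|\leq\dist(y,z).
\end{equation}
The second lemma is an uncertainty principle, in the spirit of the distance bound for product codes. A value of $\calB$ at a position of high level forces much more mass outside every small set.

\begin{Lemma}\label{lm:uncertainty}
If $T\subseteq\Omega$, $|T|\leq M$, and $K(y)>3L$, then
$$M\,|\calB(y)|^2\leq\|\calB-\calB_T\|_F^2.$$
\end{Lemma}

\begin{proof}
For $G\subseteq[t]$ put $K_G=\sum_{j\in G}q_j(y)$. Let $z$ agree with $y$ on $G$, and let $\Omega(z,G)$ be the set of positions that agree with $z$ outside $G$. The subtensor of $\calB$ on $\Omega(z,G)$ is unchanged by the projections $P_j$, $j\in G$. So $\calB(z)$ is its contraction with the vectors $P_je_{y_j}$, $j\in G$, whose squared norms are $1-q_j(y)$. The Cauchy--Schwarz inequality gives
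\begin{equation}\label{eq:spread}
\sum_{z'\in\Omega(z,G)}|\calB(z')|^2\geq\exp(K_G)\,|\calB(z)|^2.
\end{equation}

Let $m=\lfloor\log_2M\rfloor+1$, so that $m\leq L$ and $2^m>M$. Since $q_j(y)\leq1$, we can greedily choose disjoint sets $G_1,\ldots,G_m\subseteq[t]$ with $1\leq K_{G_a}<2$. The set $G_0$ of the remaining modes in $[t]$ has $K_{G_0}>L$. Call the set of those $a\in[m]$ for which $z$ and $y$ differ on $G_a$ the pattern of $z$. There are $2^m>|T|$ subsets of $[m]$, so some $\pi\subseteq[m]$ is not the pattern of any point of $T$.

Start with $Z=\{y\}$. For each $a\in\pi$ in turn, replace every $z\in Z$ by the set $\Omega(z,G_a)\setminus\{z\}$. Before this step all points of $Z$ agree with $y$ on $G_a$, so these sets are disjoint. By~\eqref{eq:spread} and $\exp(1)-1>1$, the sum $\sum_{z\in Z}|\calB(z)|^2$ does not decrease. At the end, replace every $z\in Z$ by $\Omega(z,G_0)$. These sets are again disjoint, and the sum is multiplied by at least $\exp(L)\geq M$. All resulting positions have pattern $\pi$, so they lie outside $T$.
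\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Put $\calE=\calA-\calB$, so that $\|\calE\|_F=\delta$. Let $T$ attain the minimum in~\eqref{def:beta}, and split it into
$$H=\{y\in T:K(y)>3L\}, \qquad S=T\setminus H.$$
Summing Lemma~\ref{lm:uncertainty} over $y\in H$ gives
$$\|\calB_H\|_F\leq\|\calB_{\Omega\setminus T}\|_F\leq\|\calE_{\Omega\setminus T}\|_F+\beta_M.$$
It follows that
\begin{equation}\label{eq:high}
\|\calA_H\|_F^2\leq\big(\|\calE_H\|_F+\|\calE_{\Omega\setminus T}\|_F+\beta_M\big)^2\leq3(\delta^2+\beta_M^2),
\end{equation}
and hence $\|\calA-\calA_S\|_F^2\leq4(\delta^2+\beta_M^2)$.

Take $\bar{S}$ and the roots from Lemma~\ref{lm:closure}. Let $F$ consist of the lines in $\Lambda$ that do not meet $\bar{S}$. Only positions outside $\bar{S}$ contribute to $c(F)$. By (ii), each of them lies on at most $2L$ lines that meet $\bar{S}$. Since $L\geq1$,
$$c(F)\leq(1+2L)\,\|\calA-\calA_S\|_F^2\leq12L\,(\delta^2+\beta_M^2).$$

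Let $x$ be a line in direction $j$ that meets $\bar{S}$, and let $y$ be its root. The mode-$j$ fibers of $\calB$ are annihilated by $Q_j$, so $Q_jA_x=Q_jE_x$. We split $E_x$ into the row of the root and the other rows, and get
$$\|Q_jA_x\|_F^2\leq2\,q_j(y)\,|\calE(y)|^2+2\sum_{z\in x\setminus\{y\}}|\calE(z)|^2.$$
We sum this over all such lines in all directions. A position is the root of at most one line in each direction. By (i) and~\eqref{eq:lipschitz}, the levels in $\bar{S}$ are at most $4L$. The number of times that a position occurs in the second term is bounded by (ii). Since $P_j$ has rank at most $r_j$, we obtain
\begin{align*}
\sum_{j=1}^t\rho_{r_j}(X_j(F)) & \leq\sum_{j=1}^t\|Q_jX_j(F)\|_F^2 \\
& \leq2\sum_{y\in\bar{S}}K(y)|\calE(y)|^2+4L\sum_{z\in\Omega}|\calE(z)|^2\leq12L\,\delta^2. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
By~\eqref{eq:union} and $\rho_{r_j}(A_{(j)})\leq\delta^2$,
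$$\|\calA-\hat{\calA}\|_F^2\leq\|\calA-\Pi\calA\|_F^2+(d-t)\,\delta^2.$$
Proposition~\ref{prop:structure} gives a set with $\Phi(F)\leq24L(\delta^2+\beta_M^2)$. Now~\eqref{eq:main} follows from Proposition~\ref{prop:algorithm}, because $24(2+\sqrt2)^2<280$.

Each nonzero entry lies on $t$ lines, and zero columns of the unfoldings can be omitted. So the size of $\Lambda$, the sizes of all matrices, and the number of passes are polynomial. Each pass consists of one SVD, the scores, and one line search~\eqref{eq:linesearch}.
\end{proof}

The term $(d-t)\delta^2$ is the usual cost of the SVD factors, and it allows these modes to be dense. For a sparse tensor it can be avoided. One runs the algorithm with $t=d$ and, in any chosen modes, replaces $C_j$ by $s_j$ dominant left singular vectors of $X_j(D)$. This can only decrease the left-hand side of~\eqref{eq:modes}.

For dense tensors with decaying entries we get the following bound.

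\begin{Corollary}\label{cor:lp}
Let $0<\alpha<2$ and $\big(\sum_{y\in\Omega}|\calA(y)|^\alpha\big)^{1/\alpha}\leq\gamma$. If $\delta>0$, the output of Algorithm~\ref{alg:filter} satisfies
$$\|\calA-\hat{\calA}\|_F^2\leq\Big(560\,\kappa\Big(2+\frac{2\alpha}{2-\alpha}\log_2\frac{\gamma}{\delta}\Big)+d-t\Big)\,\delta^2.$$
\end{Corollary}

\begin{proof}
All but the $M$ largest values $|\calA(y)|$ are at most $\gamma M^{-1/\alpha}$. Hence $\beta_M^2\leq\gamma^2M^{1-2/\alpha}$. Since $\delta\leq\|\calA\|_F\leq\gamma$, the number $\mu=(\gamma/\delta)^{2\alpha/(2-\alpha)}$ is at least one. For $M=\lceil\mu\rceil\leq2\mu$ we have $\beta_M\leq\delta$, and we apply~\eqref{eq:main}.
\end{proof}

As an application, consider a uniformly elliptic diffusion equation whose coefficient depends affinely on a sequence of parameters. Assume that the supremum norms of the affine terms are $\ell^\alpha$-summable for some $\alpha<1$. Then the norms of the Legendre coefficients of the solution are $\ell^\alpha$-summable as well~\cite{CDS11}. A finite section of the coefficient array is a tensor with $t$ parametric modes and one spatial mode. For these tensors $d-t=1$ and $\gamma$ does not depend on $t$. So, at a given accuracy $\delta$, the factor in Corollary~\ref{cor:lp} is independent of the number of parameters.

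\section{Examples and lower bounds}\label{sec:examples}

The first example shows that sparsity does not help the unfiltered algorithm. Up to the size of one entry, it is the tensor used in~\cite{FG25} for HOSVD. Let $d\geq3$, $n_j=3$ and $r_j=2$. Put the entry $2$ at $(1,\ldots,1)$, and the entry $1$ at the $d$ permutations of $(2,3,\ldots,3)$. Deleting the entry $2$ shows that $\delta^2\leq4$.

Every fiber of this tensor has at most one nonzero entry, and $A_{(j)}A_{(j)}^T=\operatorname{diag}(4,1,d-1)$. Both pivoted QR and the SVD therefore choose the span of $e_1$ and one of $e_2,e_3$. At most one of the $d$ unit entries survives the projection. Hence the algorithm of~\cite{BK20} has squared error at least $d-1$ for every $t$. Algorithm~\ref{alg:filter} with $t=d$ has squared error $O(\log d)$.

The next two examples bound the error of every choice of fibers from below. They are higher order versions of the simplex example for column selection in~\cite{DRVW06}.

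\begin{Theorem}\label{tm:lower}
Let $2\leq q\leq t\leq d$ and $r_1=\cdots=r_d=r$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is a tensor with at most $(r+1)^q$ nonzero entries and $\delta>0$, for which every approximation~\eqref{def:hybrid} with at most $r$ fibers in each preserved mode has squared error at least $(qr-\varepsilon)\,\delta^2$.
\item[(b)] For every $s\geq r$ there is a tensor with at most $r(4s/r)^q$ nonzero entries and $\delta>0$, for which every approximation~\eqref{def:hybrid} with at most $s$ fibers in each preserved mode has squared error at least $\frac{qr}{8s}\,\delta^2$.
\end{itemize}
\end{Theorem}

\begin{proof}
We may assume that $q=t=d$, since modes of size one can be appended. Let $\one\in\R^n$ be the all-ones vector, and let $\calJ$ be the all-ones tensor on $[n]^q$. Let $\calH(y)=n-1$ if $n$ divides $y_1+\cdots+y_q$, and $\calH(y)=-1$ otherwise. Every fiber of $\calH$ has the form $ne_i-\one$ and sums to zero. Hence $\calH$ has rank at most $n-1$ in each mode, and $\|\calH\|_F^2=n^q(n-1)$.

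In both parts the tensor $\calA$ depends on a parameter $\eta\to0$. We construct unit tensors $\calZ_a$ that are orthogonal to $\hat{\calA}$ and whose Gram matrix tends to the identity. Then
\begin{equation}\label{eq:bessel}
\|\calA-\hat{\calA}\|_F^2\geq(1-o(1))\sum_a\langle\calA,\calZ_a\rangle^2.
\end{equation}
This holds uniformly, because there are only finitely many choices of fibers. A positive lower bound also shows that $\delta>0$, since a tensor with $\delta=0$ is reproduced exactly from $r$ fibers per mode.

(a) Take $n=r+1$ and $\calA=\calH+\eta\calJ$, so that $\delta^2\leq\eta^2n^q$. The fibers are the vectors $ne_i-(1-\eta)\one$. In mode $j$ at least one index $i$ is not used, and the vector $v=(1-\eta)\one+\eta ne_i$ is orthogonal to all selected fibers. Let $\calH'$ be the subtensor of $\calH$ with $j$th index equal to $i$. Let $\calZ_j$ be the normalized outer product of $v$, placed in mode $j$, and $\calH'$.

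Since $v\to\one$ and the fibers of $\calH$ sum to zero, the tensors $\calZ_1,\ldots,\calZ_q$ are orthogonal in the limit. For the same reason $\langle\calJ,\calZ_j\rangle=0$, and
$$\langle\calA,\calZ_j\rangle^2=\frac{\eta^2n^2\|\calH'\|_F^2}{\|v\|_2^2}=(1+o(1))\,\eta^2n^qr.$$
Now~\eqref{eq:bessel} gives the claim for small $\eta$.

(b) Put $k=\lfloor2s/r\rfloor$ and $n=2k$. Let $\calA$ be the direct sum of $r$ copies of $\calJ+\eta\calH$, so that $\delta^2\leq r\eta^2n^q(n-1)$. Every nonzero fiber is supported in one block, where it has the form $(1-\eta)\one+\eta ne_i$. In each mode, at least $r/2$ blocks contribute at most $k$ selected fibers.

For such a mode and block, choose a set $I$ of $k$ indices that contains all the indices used, and let $\one_I$ be its indicator vector. The vector $v=\one_I-\frac{1+\eta}{2}\one$, placed in this block, is orthogonal to all fibers selected in this mode. It satisfies $\one^Tv=-\eta n/2$ and $\|v\|_2^2=n(1+\eta^2)/4$. Let $\calZ$ be the normalized outer product of $v$ in this mode with the all-ones vectors of the block in the other modes. We obtain at least $qr/2$ such tensors. They are orthogonal in the limit, and each has
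$$\langle\calA,\calZ\rangle^2=\frac{\eta^2n^q}{1+\eta^2}.$$
By~\eqref{eq:bessel}, the squared error is at least $(1-o(1))\frac{q}{2(n-1)}\delta^2$. The claim follows from $n\leq4s/r$.
\end{proof}

Let us compare this with Theorem~\ref{tm:main} for tensors with at most $M$ nonzero entries and $t=d\geq\log_2M$. With $r$ fibers per mode and $M\geq(r+1)^2$, the worst-case ratio of the smallest achievable squared error to $\delta^2$ lies between
$$r\,\lfloor\log_{r+1}M\rfloor \qquad \text{and} \qquad 280\,(r+1)\log_2(2M).$$
We do not know whether the remaining factor $\log(r+1)$ can be removed. With $2r$ fibers per mode and $M\geq64r^2$, the ratio lies between
$$\tfrac{1}{16}\lfloor\log_8(M/r)\rfloor \qquad \text{and} \qquad 560\log_2(2M),$$
so it is $\Theta(\log M)$ with absolute constants.

\section{Oversampled case}\label{sec:oversampled}

By Theorem~\ref{tm:lower}(b), a general tensor needs $\Omega(rt)$ fibers per mode to come within a constant factor of $\delta$. We show that here, too, sparsity replaces $t$ by a logarithm. In contrast to Theorem~\ref{tm:main}, this is only an existence result, because its proof uses a best approximation.

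\begin{Theorem}\label{tm:oversampled}
Let $0<\varepsilon\leq1$ and $r=\max_{j\leq t}r_j$. Let $M\geq\sqrt{t}/\varepsilon$ be an integer with $\beta_M\leq\varepsilon\delta/\sqrt{t}$. Then there is an approximation~\eqref{def:hybrid} of multilinear rank at most $(r_1,\ldots,r_d)$, with at most
$$2r+\Big\lceil\frac{24\,r\log_2(2M)}{\varepsilon^2}\Big\rceil$$
fibers in each preserved mode, such that $\|\calA-\hat{\calA}\|_F\leq(1+4\varepsilon)\,\delta$.
\end{Theorem}

\begin{proof}
Let $\calB$, $T$, $H$ and $F$ be as in the proof of Proposition~\ref{prop:structure}. Fix $j\leq t$, and let the columns of $V$ be an orthonormal basis of the row space of $B_{(j)}$. The matrix $A_{(j)}VV^T$ is the unfolding of a tensor of the form $\calB\times_jW$, which has multilinear rank at most $(r_1,\ldots,r_d)$. Since $\calB$ is optimal, $B_{(j)}=A_{(j)}VV^T$.

Split $A_{(j)}=X+Z+Z'$. Here $X$ contains the blocks of the lines outside $F$. On the lines in $F$, the matrix $Z$ contains the entries at positions in $H$, and $Z'$ those at positions outside $T$. No other positions lie on these lines. Clearly $\|Z'V\|_F\leq\beta_M$.

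The columns of $V$ are unchanged by the projections $P_l$, $l\neq j$. So the block $V_x$ of the rows of $V$ that belong to a line $x$ through $y\in H$ satisfies
$$\|V_x\|_2^2\leq\prod_{l\leq t,\ l\neq j}\big(1-q_l(y)\big)\leq\exp(1-3L)\leq\frac{1}{5M^4}.$$
There are at most $M$ such lines. The Cauchy--Schwarz inequality and~\eqref{eq:high} give
$$\|ZV\|_F^2\leq\frac{\|\calA_H\|_F^2}{5M^3}\leq\frac{(\delta+\beta_M)^2}{M^2}.$$

We approximate $XV$ by adaptive sampling~\cite{DRVW06}. By~\eqref{eq:GS} there is a matrix $C$ of at most $2r$ columns of $X$ such that $R=X-CC^+X$ has $\|R\|_F^2\leq2\rho_{r_j}(X_j(F))$. Let $m=\lceil24rL/\varepsilon^2\rceil$. If $R\neq0$, draw $m$ column indices independently, with probabilities $\pi_i=\|Re_i\|_2^2/\|R\|_F^2$. The mean of the matrices $Re_ie_i^TV/\pi_i$ over the sample has expectation $RV$ and mean squared error at most $r\|R\|_F^2/m$. Its columns lie in the span of $C$ and the sampled columns of $X$. Hence there is a matrix $C_j$ of at most $2r+m$ fibers with
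$$\|(I-C_jC_j^+)XV\|_F^2\leq\frac{2r}{m}\,\rho_{r_j}(X_j(F)).$$

Set $\hat{\calA}=\calB\times_1C_1C_1^+\cdots\times_tC_tC_t^+$. This tensor has the required form and rank. By~\eqref{eq:union}, the triangle inequality and Proposition~\ref{prop:structure},
$$\|\calB-\hat{\calA}\|_F\leq\Big(\frac{24rL}{m}\Big)^{1/2}\delta+\sqrt{t}\,\Big(\beta_M+\frac{\delta+\beta_M}{M}\Big)\leq4\varepsilon\delta.$$
Adding $\|\calA-\calB\|_F=\delta$ completes the proof.
\end{proof}

In particular, suppose that the number of nonzero entries is polynomial in $d$ and that $\varepsilon$ is fixed. Then $O(r\log d)$ fibers in each of the $d$ modes suffice for relative error $1+\varepsilon$, whereas dense tensors may need $\Omega(rd)$.

\end{document}
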